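# Competing Bandits with Informed Users: A Virtual-Clock Approach to Equilibrium Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that learns by exploration needs users, and exploration can drive those users to a rival. Mansour, Slivkins and Wu (2018) modeled this as a game between two bandit algorithms whose users observe nothing about past performance. They left informed users as a major open question. We answer it by bounding the payoffs of the game through single-learner regret on a virtual clock.

When users respond smoothly to quality, equilibrium algorithms have constant-factor optimal Bayesian regret on a fair share of the users, whatever signals the users receive. If market shares are visible, the users' total regret is also within a constant factor of optimal. When users know their exact expected rewards and respond discontinuously, the conclusion reverses: for broad classes of priors, every equilibrium has linear regret. When users compare sliding-window reputations, constant-factor optimality holds even under discontinuous responses. No result requires the competing algorithms to be monotone.

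## 1 Introduction

Recommendation platforms improve by trying options of uncertain quality. A monopolist can spread the cost of these trials over a captive audience. A competing platform cannot, because a dissatisfied user takes both her revenue and her feedback elsewhere. How much this discourages learning depends on what users know.

**Example 1 (Two streaming services).** Two services recommend from the same catalogue, and one of them starts experimenting with unfamiliar titles.

1. **Uninformed users.** They know each service's policy but not how it has worked out. They can compare only averages over a prior.
2. **Informed users.** They read reviews or hear from friends. They leave precisely when the experiments go badly, and the service then loses the data it needs to recover.

The theory of Mansour, Slivkins and Wu (2018) covers the first case. They call it "a major open question whether one can incorporate signals about other agents' rewards and obtain a tractable model". They also propose an idealized version, in which each user learns her exact expected reward from each platform and the platforms do not see these updates. Even this version, they write, "appears very challenging". We ask:

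> *When users observe how the platforms perform, does competition lead to good exploration?*
>
> *How far is the equilibrium from the best single learner that serves everyone?*

### 1.1 Our Contributions

Our approach resembles an idea of Krishnamurthy, Agarwal, Subramanian and Nickel (2026). They study a cooperative game among bandit learners by bounding each coalition's payoff through the regret of one learner running on a virtual clock. We develop such bounds for a competitive game. The new difficulty is that each learner's clock depends on its own performance and on its rival's.

Let $R^*$ be the best Bayesian regret of a single learner over $T$ rounds.

1. **Smooth Responses with Arbitrary Signals (Section 3).** For every prior, horizon and signal structure, equilibrium algorithms have regret $O(R^*)$ over their first $\lceil T/2\rceil$ users. The users' total regret is $O(R^*)$ if they can see market shares (Theorem 1).

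2. **Sharp Responses with Exact Information (Section 4).** This is the idealized model above. Suppose users take the better platform except with a small fixed probability. Then every no-regret algorithm loses the market to one that explores for a linear number of rounds, so even approximate equilibria have linear regret (Theorem 2). If users always take the better platform, and some arm is more likely than not to be best, nobody learns at all (Theorem 3).

3. **Reputation Scores (Section 5).** Suppose users compare averages of recent rewards, a model that Aridor, Mansour, Slivkins and Wu (2024) study by simulation. For a fixed window length, equilibrium regret is $O(R^*+1)$ under smooth and sharp responses alike (Theorem 4).

### 1.2 Related Work

For background on bandits, see Lattimore and Szepesvári (2020).

**Competing Bandits.** The closest works are Mansour et al. (2018) and its extension by Aridor et al. (2024). We use their game and their three response rules, which are defined in Section 2. Their theorems concern users who receive no signals. The Bayesian greedy algorithm prevails under HardMax. Under the other two rules, a sufficiently better monotone algorithm wins, which determines the equilibrium when the menu has one dominant algorithm. We know of no earlier equilibrium regret bound for this game with informed users or with reputation scores.

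**Collaborating Bandits.** Krishnamurthy et al. (2026), building on the queue reduction of Howson, Filippi and Pike-Burke (2024), show that $m$ collaborating agents have total regret within $mK$ of a single learner's regret at time $mT$. Here $K$ is the number of actions. Our Lemmas 1 and 2 play the same role under competition, and our benchmark $R^*$ corresponds to their grand coalition.

**Other Models of Competition.** Immorlica et al. (2011) study duels between offline algorithms. Jagadeesan, Jordan and Haghtalab (2023) study bandit platforms whose users select a platform at the outset.

**Techniques.** Adding up unilateral deviations is the smoothness method of Roughgarden (2015). Theorem 2 uses the trade-off between simple and cumulative regret found by Bubeck, Munos and Stoltz (2009). Theorem 3 uses the "sudden death" effect of Mansour et al. (2018). Theorem 4 uses a performance-difference identity, as in Kakade and Langford (2002).

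## 2 Setting & Preliminaries

**Bandit problem.** There are $K\ge2$ Bernoulli arms, with mean vector $\mu$ drawn from a prior $\mathcal P$. Write $\mu^*=\max_a\mu_a$. An algorithm maps each of its own histories of length less than $T$ to a distribution over arms.

Let $r_A(\mu,n)$ be the expected gap $\mu^*-\mu_a$ of the arm $a$ that algorithm $A$ plays at its $n$-th step, when run alone on $\mu$. Put
$$R_A(\mu,n)=\sum_{j\le n}r_A(\mu,j),\qquad R_A(n)=\mathbb E_{\mu\sim\mathcal P}\,R_A(\mu,n).$$

A *menu* $\mathcal M$ is a nonempty closed set of algorithms. It may be finite, or it may be the *full menu* of all algorithms. Let $A^*$ attain $R^*=\min_{A\in\mathcal M}R_A(T)$.

**Nature of competition.** Platforms 1 and 2 announce algorithms $A,B\in\mathcal M$. In each of $T$ rounds a new user picks a platform, and that platform executes its next step. As in Mansour et al. (2018), a platform sees only its own arms and rewards. It does not see the round number or the users' information.

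We can therefore draw both runs in advance, independently given $\mu$, and let the users consume them. We use the following notation:

- $\Delta_i(n)\in[0,1]$ is the gap of the arm at step $n$ of run $i$.
- $n_i(t)$ is the number of users served by platform $i$ before round $t$, and $N_i=n_i(T+1)$.
- $G_i(t)=\Delta_i(n_i(t)+1)$ is the gap *on offer* at platform $i$ in round $t$.

User $t$ picks platform 1 if and only if $U_t\le p_t$, where the $U_t$ are fresh independent uniform variables on $[0,1]$. Here $p_t=f(x_t)$, where $x_t$ is the advantage that she perceives for platform 1. The response function $f$ is nondecreasing, with $f(0)=1/2$. There are three standard rules:

- **HardMax:** $f=1$ on positive arguments and $f=0$ on negative ones.
- **HardMax&Random:** these two values are $1-\varepsilon$ and $\varepsilon$, where $0<\varepsilon<1/2$.
- **SoftMax:** $f$ changes gradually, as specified in Assumption 1.

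**Competition game.** Platform $i$ maximizes $\mathbb E N_i$. Define the lead and the regrets
$$L(A,B)=\mathbb E[N_1-N_2],\qquad \mathrm{Reg}_i(A,B)=\mathbb E\sum_{n\le N_i}\Delta_i(n).$$
The users' total regret is $\mathrm{Reg}=\mathrm{Reg}_1+\mathrm{Reg}_2$.

A *$\delta$-equilibrium* is a distribution $Q$ over pairs $(A,B)$ such that neither platform gains more than $\delta$ expected users by switching to a fixed algorithm in $\mathcal M$. With $\delta=0$, this includes all pure and mixed Nash equilibria. Since $N_1+N_2=T$, adding the two platforms' conditions gives
$$\mathbb E_Q\big[L(D,B)-L(A,D)\big]\le4\delta\qquad\text{for every }D\in\mathcal M.\tag{1}$$

### 2.1 Mapping user information to the model

**Bayesian users.** User $t$ knows $(A,B)$ and observes a signal $s_t$. The signal is any fixed measurable function of $\mu$, an independent random seed $\omega$, and the earlier rounds' choices, arms and rewards. She forms
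$$g_i(t)=\mathbb E[G_i(t)\mid s_t]\qquad\text{and}\qquad x_t=g_2(t)-g_1(t).$$
These are defined recursively in $t$. Noisy reviews, delayed reports and the absence of signals are all special cases. We say that *shares are visible* if $s_t$ determines $n_1(t)$.

**Exactly informed users.** This is the case $s_t=(\mu,n_1(t))$. By induction, the choices are functions of $\mu$ and the $U_t$, so they are independent of the runs given $\mu$. Hence $g_i(t)=r_i(\mu,n_i(t)+1)$, where $r_1=r_A$ and $r_2=r_B$. Each user thus knows her expected reward from each platform on the realized instance.

**Reputation users.** Each platform has a window holding its last $W$ rewards, and its reputation is their average. Both windows start from the same fixed binary string. The advantage $x_t$ is the difference of the two reputations.

## 3 Smooth Responses with Arbitrary Signals

**Assumption 1 (SoftMax).** There are constants $\varepsilon>0$, $c>0$ and $C\ge\max(c,1)$ such that, for all $x\in[-1,1]$,
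$$\varepsilon\le f(x)\le1-\varepsilon\qquad\text{and}\qquad c|x|\le|2f(x)-1|\le C|x|.$$

The second condition holds whenever $f'$ lies between two positive constants near zero. In particular, every logit rule $f(x)=1/(1+e^{-\beta x})$ with $\beta>0$ satisfies the assumption.

**Theorem 1.** *Consider Bayesian users with any signals, any prior and any horizon, under Assumption 1. Put*
$$\Lambda=\frac{2+C}{c}\Big(\frac{C}{\varepsilon}R^*+2\delta\Big).$$
*Every $\delta$-equilibrium $Q$ satisfies the following.*

1. *$\mathbb E_Q\big[R_A(\lceil T/2\rceil)+R_B(\lceil T/2\rceil)\big]\le2\Lambda$.*
2. *If shares are visible, then $\mathbb E_Q\mathrm{Reg}\le(2+C/\varepsilon)\Lambda$.*
3. *In all cases, $\mathbb E_Q\mathrm{Reg}\le1+2T\big((\sqrt T+2C\Lambda/\varepsilon)/T\big)^{1/(C+1)}$.*

*If $f$ is continuous, a mixed Nash equilibrium exists.*

The full proof is in Appendix B.

*Proof sketch.*

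**Step 1: Moving to a fair clock.** Define $S(A)=\mathbb E\,R_A(N^0)$, where $N^0\sim\mathrm{Bin}(T,1/2)$. This is the regret of $A$ if users chose by coin flips. It depends on neither the rival nor the signals.

**Lemma 1.** *Under Assumption 1,*
$$L(A,B)\ge\frac{2c}{2+C}\,S(B)-\frac C\varepsilon R_A(T),\tag{2}$$
*and likewise with the platforms exchanged. If shares are visible, then*
$$\mathrm{Reg}(A,B)\le(2+C/\varepsilon)\big(S(A)+S(B)\big).\tag{3}$$

A platform falls behind the fair clock only at a rate bounded by a multiple of the gap that it offers. For (3), we also use that a platform can finish with a majority only if its rival stays below $\lceil T/2\rceil$ users throughout.

**Step 2: Deviating to the best learner.** Substituting (2) into (1) with $D=A^*$ gives $\mathbb E_Q[S(A)+S(B)]\le\Lambda$. The three bounds follow from this estimate. ∎

**Corollary 1.** *Fix $K$ and $f$ satisfying Assumption 1, and take the full menu. Every exact equilibrium has regret $o(T)$, uniformly over priors and signals. If shares are visible and $T\ge1/\varepsilon$, its regret is $\Theta(R^*)$.*

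## 4 Sharp Responses with Exact Information

Without signals, HardMax&Random favors better learning algorithms (Mansour et al., 2018). With exact information, it rewards arbitrarily small differences in quality on each instance. A platform can win these comparisons by exploring far more than is good for its users.

Let $\mathrm{ETC}_\ell$ be the algorithm that plays each arm $\ell$ times and then commits to an empirically best arm.

**Assumption 2 (Full support).** The prior has a density that is positive almost everywhere on a cube $[z_0,z_1]^K$, where $0\le z_0<z_1\le1$, and zero outside it.

**Theorem 2.** *Consider exactly informed users under HardMax&Random and Assumption 2. For every $\zeta\in(0,1)$ there are $\eta,\rho>0$ such that the following hold for all sufficiently large $T$, with $\ell=\lceil\eta T\rceil$.*

1. *$\mathrm{ETC}_\ell$ receives at least $(1-\varepsilon-4\zeta)T$ expected users against any randomly drawn rival $B$ with $\mathbb E R_B(\lfloor\varepsilon T\rfloor)\le2\rho T$.*
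2. *Take $\zeta=(1-2\varepsilon)/20$, and let the menu contain $\mathrm{ETC}_\ell$. Then every $\delta$-equilibrium with $\delta\le(1-2\varepsilon)T/4$ has expected regret greater than $\rho T$.*

*Proof sketch.* A no-regret algorithm rarely samples an arm that looks bad. By a change of measure, it also neglects the best arm with probability $e^{-o(T)}$ at most steps. After exploring, $\mathrm{ETC}_\ell$ errs with probability $e^{-\Omega(T)}$. It is therefore strictly preferred in most rounds. Details are in Appendix C. ∎

Part 2 applies, for example, to every finite menu that contains both $\mathrm{ETC}_\ell$ and an optimal learner. Such a menu always has a mixed equilibrium.

**Theorem 3.** *Consider exactly informed users under HardMax. Suppose that the prior has a density, and that arm 1 is best with probability $\pi>1/2$. Let the menu contain the algorithm $F$ that always plays arm 1. Then $(F,F)$ is a Nash equilibrium. In every exact equilibrium both platforms almost surely play only arm 1, so the regret is $T\,\mathbb E[\mu^*-\mu_1]$.*

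*Proof.* If $B$ never leaves arm 1, then $L(F,B)=0$. Otherwise, let $n\le T$ be the first step at which $B$ leaves arm 1 with positive probability. This $n$ is the same for all $\mu\in(0,1)^K$, because every finite reward string then has positive probability.

Until $B$ has served $n-1$ users, the two offers tie and users flip fair coins. Let $\tau$ be the number of rounds this takes, truncated at $T$. Then $\tau$ is independent of $\mu$, and $\mathbb P(\tau<T)>0$. The lead after $\tau$ rounds has mean zero by optional stopping.

If arm 1 is uniquely best, $B$'s next offer is strictly worse than $F$'s. So $B$ is not chosen and its offer never changes, and $F$ serves all remaining users. In any other case, $F$'s lead falls by at most $T-\tau$. Thus
$$L(F,B)\ge(2\pi-1)\,\mathbb E[T-\tau]>0.$$
This shows that $(F,F)$ is an equilibrium. The second claim follows from (1) with $D=F$ and $\delta=0$. ∎

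For two arms, Theorem 3 covers every prior with a density, except those under which the arms are equally likely to be best.

## 5 Reputation Scores

Reputations fluctuate even when both platforms play the best arm. These fluctuations smooth out a sharp response.

**Assumption 3 (Responsive users).** We have $f(x)+f(-x)=1$ for all $x$, and $\gamma:=f(1/W)-1/2>0$. Also, $\mu^*\le1-\kappa$ almost surely, for some $\kappa>0$.

The conditions on $f$ hold for HardMax, HardMax&Random and every symmetric SoftMax rule.

**Theorem 4.** *With reputation users, a mixed Nash equilibrium exists. Every $\delta$-equilibrium $Q$ satisfies the following.*

1. *Under Assumption 3, $\mathbb E_Q\mathrm{Reg}\le C_1(R^*+1+\delta)$, where $C_1$ depends only on $W,\gamma,\kappa$.*
2. *For a logit rule and any prior, $\mathbb E_Q\mathrm{Reg}\le C_2(R^*+W+\delta)$, where $C_2$ depends only on $\beta$.*

*Proof sketch.*

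**Step 1: Pricing one reward.** Let $O$ be an oracle that always plays the best arm. It is used only in the analysis. When two oracles compete, the pair of windows is a Markov chain. We show that changing a platform's newest reward from 0 to 1 raises its long-run expected lead by an amount between two positive constants.

**Step 2: Moving to the oracle clock.** Define $S^\circ(A)=\mathrm{Reg}_1(A,O)$. Like $S(A)$, this depends on one algorithm only.

**Lemma 2.** *In either case of Theorem 4 there are $c_0,C_0,H>0$ such that*
$$L(A,B)\ge c_0S^\circ(B)-C_0R_A(T)-H,\tag{4}$$
$$\mathrm{Reg}(A,B)\le(1+C_0/2)\big(S^\circ(A)+S^\circ(B)\big)+H.\tag{5}$$
*In case 1 we may take*
$$c_0=2\gamma(\kappa/2)^{3W+1},\qquad H=2W(2/\kappa)^{2W},\qquad C_0=2H.$$
*In case 2 we may take*
$$c_0=e^{-\beta}(1-e^{-\beta}),\qquad H=We^\beta,\qquad C_0=\beta e^\beta.$$

The theorem then follows from (1). Details are in Appendix D. ∎

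**Remark (The death spiral).** Aridor et al. (2024) observe in simulations that exploring platforms are starved of users under HardMax. Under Assumption 3 and the full menu, Theorem 4 shows that equilibrium regret is nevertheless $O(\sqrt{KT})$. Our constant is exponential in $W$, so this is a statement about long horizons and does not conflict with their simulations.

## 6 Conclusion

The competing-bandits game remains tractable with informed users. Competition yields constant-factor optimal algorithms when choices vary smoothly with quality, or when quality is observed through a finite window of rewards. Exact information combined with sharp choices can force linear regret.

Three cases remain open. We do not know whether part 2 of Theorem 1 needs visible shares. We have not classified HardMax equilibria for priors outside Theorem 3. We also have not shown that equilibria exist for infinite menus in the setting of Theorem 2. Throughout, platforms do not observe their rivals.

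# Supplementary Materials

## A Fundamentals

**Fact 1** (Glicksberg, 1952). A game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium. Menus are compact, being closed subsets of a finite product of simplices.

**Fact 2** (Kaas and Buhrman, 1980). We have $\mathbb P(\mathrm{Bin}(T,p)\ge\lfloor pT\rfloor)\ge1/2$. By symmetry, also $\mathbb P(\mathrm{Bin}(T,1/2)\ge\lceil T/2\rceil)\ge1/2$.

**Fact 3** (Lattimore and Szepesvári, 2020, Lemma 15.1, with data processing). Let $\mu$ and $\mu'$ differ only at arm $a$. Let $M$ be the expected number of plays of $a$ in an algorithm's first $m$ steps under $\mu'$. Every event $\mathcal E$ determined by those steps satisfies
$$\mathrm{kl}\big(\mathbb P_{\mu'}(\mathcal E),\mathbb P_\mu(\mathcal E)\big)\le M\,\mathrm{kl}(\mu'_a,\mu_a).$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy. It obeys
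$$p\ln(1/q)-\ln2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.$$

**Fact 4** (Audibert and Bubeck, 2009). Some algorithm has regret $O(\sqrt{KT})$ on every instance. Hence $R^*=O(\sqrt{KT})$ for the full menu.

We also need two consequences of a floor on the choice probabilities.

**Claim 1.** *If $\varepsilon\le f\le1-\varepsilon$, then for every $m\le T$,*
$$\mathbb E\sum_tG_1(t)\mathbf 1\{n_1(t)<m\}\le R_A(m)/\varepsilon,\tag{6}$$
*and likewise for platform 2. Moreover,*
$$\mathrm{Reg}(A,B)\ge\tfrac12\big(R_A(\lfloor\varepsilon T\rfloor)+R_B(\lfloor\varepsilon T\rfloor)\big).\tag{7}$$

*Proof.* Condition on $\mu$, $\omega$, both runs and $U_1,\dots,U_{t-1}$. Platform 1 is then chosen in round $t$ with probability at least $\varepsilon$. So $\varepsilon$ times the left side of (6) is at most
$$\mathbb E\sum_tG_1(t)\mathbf 1\{n_1(t)<m,\ \text{1 is chosen in round }t\}\le\mathbb E\sum_{n\le m}\Delta_1(n).$$

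For (7), note that $N_1\ge\#\{t:U_t\le\varepsilon\}$. The right side is $\mathrm{Bin}(T,\varepsilon)$ and is independent of the runs, so Fact 2 applies. Platform 2 is symmetric. ∎

## B Missing Proofs from Section 3

Throughout this appendix, $m=\lceil T/2\rceil$. By Fact 2, $R_A(m)\le2S(A)$.

### B.1 Proof of Lemma 1

Realize the fair clock as $N_1^0=\#\{t:U_t\le1/2\}$ and $N_2^0=T-N_1^0$. These counts are independent of the runs, so $S(B)=\mathbb E\sum_{n\le N_2^0}\Delta_2(n)$, and similarly for $A$.

Let $J_t=\mathbf 1\{1/2<U_t\le p_t\}$. Then
$$N_1-N_1^0=N_2^0-N_2\le\sum_tJ_t.$$
Given everything that precedes $U_t$, the mean of $J_t$ is
$$(p_t-1/2)^+\le(C/2)\,g_2(t).\tag{8}$$

**Proof of (2).** Put $\Gamma_i=\sum_t\mathbb Eg_i(t)=\sum_t\mathbb EG_i(t)$. For $a,b\in[0,1]$, Assumption 1 gives
$$2f(b-a)-1\ge c(b-a)^+-C(a-b)^+\ge cb-Ca.$$
Therefore
$$L(A,B)=\sum_t\mathbb E[2p_t-1]\ge c\Gamma_2-C\Gamma_1.$$

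By (6), $\Gamma_1\le R_A(T)/\varepsilon$. Gaps are at most one, and each gap served is on offer in the round in which it is served. Hence, using (8),
$$S(B)\le\mathrm{Reg}_2+\mathbb E(N_2^0-N_2)^+\le\Gamma_2+(C/2)\Gamma_2.$$
These three estimates give (2). Assumption 1 is preserved when the platforms are exchanged, so the mirrored bound also holds.

**Proof of (3).** On every trajectory,
$$\sum_{n\le N_1}\Delta_1(n)\le\sum_{n\le\max(m,N_1^0)}\Delta_1(n)+(N_1-N_1^0)^+\mathbf 1\{N_1>m\}.$$
By Fact 2, $\mathbb P(\max(m,N_1^0)\ge n)\le2\,\mathbb P(N_1^0\ge n)$ for every $n$. So the first term on the right has mean at most $2S(A)$.

If $N_1>m$, then $n_2(t)<m$ in every round. The second term is therefore at most $\sum_tJ_t\mathbf 1\{n_2(t)<m\}$. By (8), its mean is at most
$$\frac C2\sum_t\mathbb E\big[g_2(t)\mathbf 1\{n_2(t)<m\}\big]=\frac C2\sum_t\mathbb E\big[G_2(t)\mathbf 1\{n_2(t)<m\}\big]\le\frac{C}{2\varepsilon}R_B(m)\le\frac C\varepsilon S(B).$$
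The equality holds because shares are visible, which makes the indicator a function of $s_t$. Adding the corresponding bound for platform 2 proves (3). ∎

### B.2 Proof of Theorem 1

**Parts 1 and 2.** By (1) with $D=A^*$, and both versions of (2),
$$\frac{2c}{2+C}\,\mathbb E_Q[S(A)+S(B)]\le\frac{2C}{\varepsilon}R^*+4\delta.$$
That is, $\mathbb E_Q[S(A)+S(B)]\le\Lambda$. Part 1 follows from $R_A(m)\le2S(A)$, and part 2 follows from (3).

**Part 3.** Fix $(A,B)$, and put $e(t)=\sum_{s\le t}\mathbb E[G_1(s)+G_2(s)]$.

In round $s\le T$, at most one platform has $n_i(s)\ge m$. If one does, then $|n_1(s)-n_2(s)|\ge T-s+1$. So (6) and Markov's inequality give
$$e(t)\le\frac2\varepsilon\big(S(A)+S(B)\big)+\sum_{s\le t}\frac{\mathbb E|n_1(s)-n_2(s)|}{T-s+1}.$$

The difference $n_1-n_2$ is a martingale plus a drift. The martingale increments have conditional variance at most one. The drift in round $t$ has absolute value $|2p_t-1|\le C(g_1(t)+g_2(t))$. Hence
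$$\mathbb E|n_1(s)-n_2(s)|\le y(s-1),\qquad\text{where }y(t):=\sqrt T+Ce(t).$$

With $y_0=\sqrt T+(2C/\varepsilon)(S(A)+S(B))$, we obtain
$$y(t)\le y_0+\sum_{s\le t}\frac{C\,y(s-1)}{T-s+1}.$$
Induction then gives, for $t<T$,
$$y(t)\le y_0\prod_{s\le t}\Big(1+\frac C{T-s+1}\Big)\le y_0\Big(\frac T{T-t}\Big)^C.$$

For any integer $1\le u\le T$, we have $\mathrm{Reg}\le e(T-u)+u$. Also $e\le y$, because $C\ge1$. Put $\bar y=\sqrt T+2C\Lambda/\varepsilon$. Averaging over $Q$ gives
$$\mathbb E_Q\mathrm{Reg}\le\bar y\,(T/u)^C+u.$$
If $\bar y\ge T$, part 3 is trivial. Otherwise take $u=\lceil T(\bar y/T)^{1/(C+1)}\rceil$.

**Existence.** Let $\nu_t$ be the product of the law of $(\mu,\omega)$ and the uniform law on the finitely many transcripts of $t-1$ rounds. Let $q_t$ be the density of the actual joint law with respect to $\nu_t$. We show by induction that $(A,B)\mapsto q_t$ is continuous into $L^1(\nu_t)$. This is trivial for $t=1$.

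Let $d_t$ be the mean of $G_2(t)-G_1(t)$ given $\mu$, $\omega$ and the transcript. It is determined by $\mu$ and the two next-arm distributions, and it is continuous in $(A,B)$ in the supremum norm. Wherever the denominator is positive,
$$p_t=f\left(\frac{\mathbb E_{\nu_t}[q_td_t\mid s_t]}{\mathbb E_{\nu_t}[q_t\mid s_t]}\right).$$

Take a convergent sequence of algorithm pairs. The numerator and denominator converge in $L^1$. So $p_t$ converges in measure on the set where the limiting denominator is positive. Off that set, the limiting $q_t$ vanishes almost everywhere. Since $p_t$ is bounded, $q_tp_t$ and $q_t(1-p_t)$ converge in $L^1$.

Multiplying by the probabilities of the next arm and reward shows that $q_{t+1}$ converges in $L^1$. Payoffs are therefore continuous, and Fact 1 applies. ∎

### B.3 Proof of Corollary 1

The upper bounds follow from Theorem 1 and Fact 4. For the lower bound, put $k=\lfloor\varepsilon T\rfloor\ge\varepsilon T/2$. Restarting any algorithm $A$ every $k$ steps shows that $R^*\le\lceil T/k\rceil R_A(k)$. By (7), every pair of algorithms has regret at least $R^*/\lceil2/\varepsilon\rceil$. ∎

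## C Missing Proofs from Section 4

We prove Theorem 2. In this appendix $m=\lfloor\varepsilon T\rfloor$, and platform 1 runs $\mathrm{ETC}_\ell$.

**Constants.** Let $\Omega$ be the set of $\mu\in[z_0+2d,z_1-d]^K$ whose best arm exceeds every other arm by at least $d$. Choose $d>0$ small enough that $\mathcal P(\Omega)\ge1-\zeta$. Put
$$\eta=\frac{\zeta\varepsilon^2}{4(K+1)},\qquad\xi=\frac{\eta d^4}{8}.$$

For $\mu\in\Omega$ with best arm $a$, form $\mu'$ by replacing $\mu_a$ with an independent uniform draw from $[z_0,z_0+d]$. Under $\mu'$, arm $a$ has gap at least $d$.

On the event $\mu\in\Omega$, the law of $\mu'$ is absolutely continuous on the cube. By Assumption 2, it has a density $\psi$ with respect to $\mathcal P$. Choose $\lambda>0$ with $\int\psi\mathbf 1\{\psi>\lambda\}\,d\mathcal P\le\zeta$, and put $\rho=\zeta d\xi/(2\lambda)$.

For $\mu\in\Omega$ and $n>K\ell$, Hoeffding's inequality gives
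$$r_{\mathrm{ETC}_\ell}(\mu,n)\le\sigma:=Ke^{-\ell d^2/2}.$$
Call step $n\le m$ *exceptional* for $(B,\mu)$ if $r_B(\mu,n)\le\sigma$. Call $(B,\mu)$ *favorable* if $\mu\in\Omega$ and there are at most $2\xi T$ exceptional steps.

**Claim 2.** *If $\mathbb ER_B(m)\le2\rho T$ and $T$ is large, then $(B,\mu)$ is favorable with probability at least $1-3\zeta$.*

*Proof.* The draw of $B$ is independent of $(\mu,\mu')$. By the choice of $\lambda$ and Markov's inequality,
$$\mathbb P\big(\mu\in\Omega,\ R_B(\mu',m)>d\xi T\big)\le\zeta+\frac{\lambda\,\mathbb ER_B(m)}{d\xi T}\le2\zeta.$$
It therefore suffices to show that $(B,\mu)$ is favorable whenever $\mu\in\Omega$ and $R_B(\mu',m)\le d\xi T$.

In that case, under $\mu'$, the algorithm plays $a$ at most $\xi T$ times in expectation during its first $m$ steps. So at all but at most $2\xi T$ of these steps, it avoids $a$ with probability at least $1/2$.

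Fix one such step $n$. Since $\mu_a\in[d,1-d]$, we have $\mathrm{kl}(\mu'_a,\mu_a)\le d^{-2}$. By Fact 3, under $\mu$ the algorithm avoids $a$ at step $n$ with probability at least $\frac14e^{-2\xi T/d^2}$. Hence
$$r_B(\mu,n)\ge\frac d4\,e^{-\eta d^2T/4}.$$
This exceeds $\sigma$ once $T$ passes a threshold depending only on $K,d,\eta$. ∎

**Claim 3.** *For large $T$ and every favorable $(B,\mu)$, platform 1 receives at least $(1-\varepsilon-\zeta)T$ expected users.*

*Proof.* Let $X$ count the rounds in which $n_1(t)<K\ell$ or step $n_2(t)+1$ is exceptional. Each step stays on offer for at most $1/\varepsilon$ rounds in expectation. So
$$\mathbb EX\le\frac{K\ell+2\xi T}{\varepsilon}\le\frac{(K+1)\eta T+K}{\varepsilon}.$$

Let $\tau$ count the rounds with $n_2(t)\ge m$. These are the last $\tau$ rounds. In any round counted by neither $X$ nor $\tau$, platform 1 is strictly preferred, so platform 2 is chosen only if $U_t>1-\varepsilon$.

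Put
$$Z=\max_{s\le T}\big|\#\{t\le s:U_t>1-\varepsilon\}-\varepsilon s\big|.$$
Doob's $L^2$ inequality gives $\mathbb EZ\le\sqrt T$. If $\tau\ge1$, then platform 2 served $m$ users in the first $T-\tau$ rounds, and so
$$\varepsilon T-1\le m\le X+\varepsilon(T-\tau)+Z.$$
Thus $\varepsilon\tau\le X+Z+1$ always. It follows that
$$\mathbb E[X+\tau]\le\frac2\varepsilon\,\mathbb EX+\frac{\sqrt T+1}{\varepsilon}\le\frac{\zeta T}2+O(\sqrt T)\le\zeta T$$
for large $T$, uniformly in $(B,\mu)$. Platform 1 therefore receives at least $(1-\varepsilon)(1-\zeta)T$ expected users. ∎

Claims 2 and 3 prove part 1.

For part 2, suppose that $\mathbb E_Q\mathrm{Reg}\le\rho T$. By (7), both marginals of $Q$ satisfy the hypothesis of part 1. Either platform can therefore obtain an expected lead of at least $(1-2\varepsilon-8\zeta)T$ by switching to $\mathrm{ETC}_\ell$. Then (1) gives
$$2(1-2\varepsilon-8\zeta)T\le4\delta\le(1-2\varepsilon)T.$$
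This is false for $\zeta=(1-2\varepsilon)/20$. ∎

## D Missing Proofs from Section 5

### D.1 A monotone coupling

A platform's *tape* is its initial window followed by the rewards of its run. The two tapes and the $U_t$ determine all choices.

**Claim 4.** *Fix the $U_t$. Raising entries of tape 1, or lowering entries of tape 2, cannot decrease $n_1(t)$ for any $t$.*

*Proof.* Compare the two processes by induction on $t$. If their counts differ, one round cannot reverse their order. If their counts agree, both processes are at the same tape positions. The modified process then has a weakly larger $p_t$, so it chooses platform 1 whenever the original does. ∎

### D.2 The price of one reward

Fix $\theta=\mu^*$. Let $P$ be the transition kernel on pairs of windows $w=(v_1,v_2)$ when both tapes continue with independent Bernoulli($\theta$) entries. Let $p(w)$ be the probability of choosing platform 1 in state $w$, and put $b(w)=2p(w)-1$. Call a function *antisymmetric* if exchanging the two windows changes its sign. Since $f(x)+f(-x)=1$, the function $b$ is antisymmetric, and $P$ preserves antisymmetry.

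**Claim 5.** *With the constants of Lemma 2, there is an antisymmetric function $h$ such that:*

- *$h-Ph=b$ and $|h|\le H$;*
- *$c_0\le h(w')-h(w)\le C_0$ whenever $w'$ arises from $w$ by changing platform 1's newest entry from 0 to 1.*

*Proof under Assumption 3.* Each new entry is 0 with probability at least $\kappa$.

**Construction.** In each round, with probability at least $\kappa/2$, a platform of maximal reputation is chosen and receives reward 0. After $2W$ such rounds, both windows are all zero. Call this state $\mathbf 0$. Thus $P^{2W}(w,\mathbf 0)\ge q:=(\kappa/2)^{2W}$ for every $w$.

Antisymmetry gives $P^sb(\mathbf 0)=0$ for all $s$. Therefore $\|P^{s+2W}b\|_\infty\le(1-q)\|P^sb\|_\infty$. The series $h=\sum_{s\ge0}P^sb$ converges, solves $h-Ph=b$, and satisfies $|h|\le2W/q=H$. This also gives the upper bound $C_0=2H$. Note that $h(w)$ is the limit of the expected lead starting from $w$, as the number of rounds grows.

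**Lower bound.** Run a *high* copy from $w'$ and a *low* copy from $w$, using the same future tapes and the same $U_t$. By Claim 4, the high copy's lead is never smaller. We specify an event $\mathcal E$ in three stages. In every stage, we require each newly read tape entry to be 0.

1. While the low copy is not in state $\mathbf 0$, compare its two reputations. If platform 1's is at least platform 2's, require $U_t\le1/2$, so that both copies choose platform 1. Otherwise require $U_t>1/2$. Both copies then choose platform 2, since the high copy's reputation difference exceeds the low copy's by only $1/W$.

   Platform 1 is chosen at most $W-1$ times in this stage, and platform 2 at most $W$ times. The changed entry is therefore still in the window at the end, and the high copy has reputations $(1/W,0)$.

2. For one round, require $1/2<U_t\le f(1/W)$. The high copy chooses platform 1 and the low copy chooses platform 2.

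3. For $W$ further rounds, require $U_t\le1/2$. Both copies choose platform 1.

Given $w$, this prescribes a fixed set of tape entries and ranges for fixed $U_t$'s. Its probability satisfies
$$\mathbb P(\mathcal E)\ge(\kappa/2)^{2W-1}\cdot\gamma\kappa^2\cdot(\kappa/2)^W\ge\gamma(\kappa/2)^{3W+1}.$$

At the end of $\mathcal E$, both copies are in state $\mathbf 0$, and the high copy's lead is larger by 2. For the high copy, the next entry of tape 2 is known to be 0, and all its other future entries are unconditioned. For the low copy, the same holds with tape 1 in place of tape 2.

With unconditioned tapes, the expected further lead from $\mathbf 0$ is zero over any number of rounds. By Claim 4, conditional on $\mathcal E$, it is nonnegative for the high copy and nonpositive for the low copy. Hence $h(w')-h(w)\ge2\,\mathbb P(\mathcal E)\ge c_0$. ∎

*Proof for logit responses.* For a window $v$ with average $\bar v$, put $k(v)=e^{-\beta\bar v}$. Let $J$ be the kernel that appends one Bernoulli($\theta$) entry to a window and drops the oldest. Then $\bar k=J^Wk$ is a constant in $[e^{-\beta},1]$. Define
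$$\phi=\sum_{j=0}^{W-1}J^jk,\qquad h(v_1,v_2)=\frac{\phi(v_2)-\phi(v_1)}{\bar k}.$$

We have $\phi-J\phi=k-\bar k$. The logit rule gives $p\,k(v_1)=(1-p)\,k(v_2)$. Therefore
$$h-Ph=\frac{(1-p)\big(k(v_2)-\bar k\big)-p\big(k(v_1)-\bar k\big)}{\bar k}=2p-1=b.$$

Since $We^{-\beta}\le\phi\le W$, we have $|h|\le We^\beta$. Changing the newest entry of $v_1$ from 0 to 1 multiplies every term of $\phi(v_1)$ by $e^{-\beta/W}$. So it raises $h$ by $(1-e^{-\beta/W})\phi(v_1)/\bar k$. The stated bounds follow from $1-e^{-\beta}\le W(1-e^{-\beta/W})\le\beta$. ∎

### D.3 Proof of Lemma 2

Let $w^t$ be the state before round $t$ of the actual game. Let $\iota_t=1$ if platform 1 is chosen, and $\iota_t=-1$ otherwise. Condition on $\mu$ and on the earlier rounds.

If the chosen platform played the best arm, then $\iota_t+h(w^{t+1})-h(w^t)$ would have conditional mean $b+Ph-h=0$. Playing an arm of gap $\Delta$ moves probability $\Delta$ from reward 1 to reward 0. By Claim 5, this lowers the mean of $h(w^{t+1})$ by an amount in $[c_0\Delta,C_0\Delta]$ when platform 1 plays. By antisymmetry, it raises that mean by such an amount when platform 2 plays.

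Sum over rounds and average over $\mu$. The initial windows agree, so $h(w^1)=0$. We obtain
$$c_0\mathrm{Reg}_2-C_0\mathrm{Reg}_1-H\le L\le C_0\mathrm{Reg}_2-c_0\mathrm{Reg}_1+H.\tag{9}$$
The same calculation applies when either platform is the oracle.

Next we couple the games $(A,B)$, $(A,O)$ and $(O,B)$. Use the same $\mu$, the same $U_t$, and the same runs of $A$ and $B$. Generate the $n$-th reward of platform $i$ by comparing a uniform variable $V_i(n)$ with the mean of the arm played, using the same $V_i(n)$ for the oracle. The oracle's tape then dominates the algorithm's tape entry by entry.

Let $N_1^-$ be the number of users of $A$ in $(A,O)$, and $N_2^-$ the number of users of $B$ in $(O,B)$. Claim 4 gives $N_i\ge N_i^-$ for both platforms. In particular, $\mathrm{Reg}_2(A,B)\ge\mathrm{Reg}_2(O,B)=S^\circ(B)$. Together with $\mathrm{Reg}_1\le R_A(T)$ and (9), this proves (4).

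Since gaps are at most one,
$$\mathrm{Reg}(A,B)\le S^\circ(A)+S^\circ(B)+\mathbb E[T-N_1^--N_2^-].$$
Applying (9) to $(A,O)$ gives
$$T/2-\mathbb EN_1^-=-L(A,O)/2\le\big(C_0S^\circ(A)+H\big)/2.$$
The same bound holds for platform 2, with $B$ in place of $A$. This proves (5). ∎

### D.4 Proof of Theorem 4

With reputation users, payoffs are polynomials in the algorithms' action probabilities. Fact 1 therefore gives a mixed Nash equilibrium.

The game is symmetric, so (1) with $D=A^*$ and (4) give
$$c_0\,\mathbb E_Q[S^\circ(A)+S^\circ(B)]\le2C_0R^*+2H+4\delta.$$
By (5),
$$\mathbb E_Q\mathrm{Reg}\le\frac{2+C_0}{c_0}\big(C_0R^*+H+2\delta\big)+H.$$
Substituting the two sets of constants from Lemma 2 proves both parts. ∎
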